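# Information Theoretic Limits of PUF-Based Tamper Protection against Small Holes

Claude

*Autonomous unpublished manuscript*

## Abstract

A tamper protection foil based on a Physical Unclonable Function (PUF) stores a key that must be lost when the foil is pierced. Existing bounds model the damage as independent erasures of a constant fraction of the cells. We study a square foil of $n$ i.i.d. cells. The attacker reads the helper data, destroys a connected set of $k$ cells of any shape, and then obtains a regular measurement of all other cells.

We prove that the longest secure key has $(1+o(1))\,kI$ bits whenever $k/\log n\to\infty$. Here $I\in(0,\infty)$ is the mutual information between the enrollment and reconstruction values of one cell. The proof uses a multiscale helper data construction and also allows error probability and leakage that are exponentially small in $k$. The same rate holds against an attacker with noiseless measurements if the hole has only $o(k)$ boundary cells.

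For cells with nondegenerate noise, the rate is strictly below $I$ for connected holes of size $O(\log n)$, for scattered damage of size $O(\sqrt n)$, for thin holes in three dimensions, and for thin holes combined with noiseless measurements. The results are asymptotic and the codes are not explicit.

## 1 Introduction

A PUF-based enclosure protects a device without a battery. The key is derived from a foil of capacitive cells wrapped around the device [IOK+18]. Public helper data lets the device correct measurement noise, but it also helps an attacker to reconstruct the cells destroyed by a drill. The designer has to correct noise on the entire foil without correcting a hole in a small part of it.

Maringer and Hiller [MH25] formulated this task as secret key agreement. They introduced a *digital attacker*, who taps the regular measurement, and an *analog attacker*, who measures without noise. In their analysis each cell is destroyed independently with a fixed probability, which they note is an approximation. A real hole is connected, its shape and position are chosen by the attacker, and it need not grow with the enclosure.

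We therefore ask how small a hole a noisy foil can protect against, and how many key bits that hole is worth.

Two obstacles suggest a pessimistic answer. A single error-correcting code on $n$ cells needs about $\sqrt n$ spare parity bits to absorb noise fluctuations, and these suffice to fill in a hole of order $\sqrt n$ cells. Dividing the foil into squares of side $b$ does not remove the loss. Each square needs about $b$ spare bits, while a thin cut takes only about $b$ cells from it. A constant fraction of the key thus appears to be lost at every scale.

We show that in the plane this loss can be avoided by using many scales together.

### 1.1 Related Works

Key agreement from correlated sources goes back to [Mau93, AC93]. An attacker who selects the observed positions appears in the wiretap channel II [OW84], in its version with a noisy main channel [GCP16], and in secret sharing with binary shares [LCG+19]. These works determine rates per transmitted symbol, which vanish when $k=o(n)$. General families of observed sets are treated in [CYS12] for noiseless transmission.

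A related statistical problem is to detect a path of perturbed values in a lattice [ACHZ08, BP13, CZ18]. Berger and Peres [BP13] show that such paths are detectable in the plane but can be hidden in three dimensions, using the unpredictable paths of [BPP98]. Our three-dimensional converse uses their argument. Detection does not yield our achievability result, since the attacker need not run any test and the key has to be statistically hidden from him.

Nested parity checks are familiar from codes with hierarchical locality [SAK15]. The balance between the side of a square and the fluctuation of its content is that of the Imry–Ma argument [IM75]. We also use Gallager's bounding technique [Gal68] and key extraction by random functions [AC98]. To our knowledge, the choice of check lengths in Lemma 4 and the resulting capacity theorem are new.

### 1.2 Main Results

For i.i.d. cells with mutual information $0<I<\infty$, and holes that may depend on the helper data but are fixed before any cell is read, we prove:

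- **Digital attacker (Theorem 1).** The key capacity for connected planar holes is exactly $I$ bits per destroyed cell when $k/\log n\to\infty$.
- **Analog attacker (Theorem 2).** The same holds for connected holes with $o(k)$ boundary cells.
- **Sharpness (Theorem 3).** For nondegenerate noise, Theorem 1 fails if logarithmic holes, scattered damage, a third dimension or an analog attacker are admitted.

### 1.3 Outline

Section 2 recalls the known bounds. Sections 3 and 4 give the notation and the model. Section 5 constructs helper data for a tile of constant size, and Section 6 extends it to the foil. Sections 7 and 8 contain the capacity theorems and the converse bounds. Section 9 applies them to the foil PUF, and Section 10 concludes.

## 2 State of the Art

For a fixed erasure probability $p_d$, the digital attacker of [MH25] permits a key of $np_dI+O(\sqrt n)$ bits, with $I$ evaluated after quantization. The finite-length bounds rest on [HTW16, YSP19], and further second-order achievability results are given in [Wil26].

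For small error probability and leakage, these bounds subtract a term of order $\sqrt n$. Formally setting $p_d=k/n$ therefore guarantees nothing when $k=o(\sqrt n)$. Theorem 3 shows that this barrier is real for scattered damage. Theorem 1 shows that connectivity lowers it from $\sqrt n$ to $\log n$ with no loss in rate.

## 3 Preliminaries

### 3.1 Notation

Logarithms are binary, $d(\cdot,\cdot)$ is the variational distance, $\Phi$ is the standard normal distribution function, and $x^+=\max(x,0)$.

The cells are indexed by $\Lambda=\{1,\dots,m\}^2$, where $n=m^2\ge4$. Two distinct cells are *adjacent* if each coordinate differs by at most one. We write $\mathcal C_k$ for the family of connected sets of $k$ cells. The boundary $\partial A$ consists of the cells of $A$ adjacent to a cell of $\Lambda\setminus A$.

Cell $i$ has enrollment value $X_i$ and reconstruction value $Y_i$. The pairs are i.i.d. with law $P_{XY}$ on standard Borel spaces, and

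$$
\imath(x;y)=\log\frac{dP_{XY}}{d(P_X\times P_Y)}(x,y),\qquad I=\mathbb E\,\imath(X;Y)\in(0,\infty).
$$

If $X$ has a finite alphabet $\mathcal X$, we put $h(x)=-\log P_X(x)$ and $h(x|y)=-\log P_{X|Y}(x|y)$. These functions extend additively to sets of cells. Since $\mathbb E\,2^{h(X|Y)}\le|\mathcal X|$, the variable $h(X|Y)$ has an exponential moment. Its variance is denoted by $V$.

### 3.2 Blocks of Cells

Given an ordering of $\Lambda$ and an integer $b\ge1$, cut the ordering into consecutive *$b$-blocks* of $b^2$ cells. The last block may be shorter. Let $\nu_b(A)$ be the number of $b$-blocks that meet $A$.

**Lemma 1.** *There is an ordering such that, for all $b$ and all $A\in\mathcal C_k$,*

$$
\nu_b(A)\le20(2k/b+1).
$$

*As $A$ ranges over $\mathcal C_k$, the set of $b$-blocks met by $A$ takes at most $n\,2^{25(2k/b+1)}$ values.*

*Proof.* Halve both sides of $\Lambda$ as evenly as possible, list the four rectangles one after another, and continue recursively. The case $b>m$ is trivial. For $b\le m$, some depth of the recursion gives a grid of rectangles with sides in $[b,2b]$. Each rectangle is an interval of the ordering and meets at most five $b$-blocks.

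A walk around a spanning tree visits $A$ in a sequence of $2k-1$ cells. Cut it into at most $2k/b+1$ pieces of at most $b$ cells. Each piece lies in a $2\times2$ array of rectangles and hence meets at most 20 blocks.

There are at most $n$ choices for the first array and 25 for each subsequent one. Given the array, there are at most $2^{20}$ choices for the blocks met by the piece. ∎

We fix this ordering. In particular, $\nu_b(A)\le60k/b$ for $b\le k$, and $|\mathcal C_k|\le n\,2^{50k+25}$.

## 4 The Tamper Protection Foil

### 4.1 Attacker Model

A *helper data algorithm* (HDA) maps $X_\Lambda$, using local randomness, to a key $K\in\{0,1\}^\ell$ and public helper data $F$. The device reconstructs the key as $\mathrm{Dec}(Y_\Lambda,F)$.

Let $\mathcal A$ be a nonempty family of holes. An *attack* is a map $f\mapsto A(f)\in\mathcal A$. It gives the view

$$
E=(F,Z_{\Lambda\setminus A(F)}),
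$$

where $Z=Y$ for the digital attacker and $Z=X$ for the analog attacker. The attacker knows the HDA and has unlimited computing power. He does not modify the helper data.

**Definition 1.** An HDA is an *$(\ell,\varepsilon,\delta)$-HDA for $\mathcal A$* if $\Pr(\mathrm{Dec}(Y_\Lambda,F)\ne K)\le\varepsilon$ and every attack satisfies

$$
d(P_{KE},P_K^{\rm unif}P_E)\le\delta .
$$

The largest such $\ell$ is denoted by $\ell^*_{\rm dig}(\mathcal A,\varepsilon,\delta)$ or $\ell^*_{\rm ana}(\mathcal A,\varepsilon,\delta)$, according to the attacker.

Destroying more cells only reduces the view. Security for $\mathcal C_k$ thus covers all damage that has a connected component of at least $k$ cells.

### 4.2 A Converse Bound for a Fixed Hole

The next lemma is a variant of the hypothesis testing converse of Tyagi and Watanabe [TW15].

**Lemma 2.** *Fix an $(\ell,\varepsilon,\delta)$-HDA and a hole $A\in\mathcal A$. Generate $Y'_{\Lambda\setminus A}$ from the view $E$ of this hole. For $i\in A$, generate $Y'_i$ from $X_i$ by independent channels with information densities $\imath_i$. Then, for every $\theta$,*

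$$
\Pr(\mathrm{Dec}(Y'_\Lambda,F)=K)\le\delta+\Pr\Big(\sum_{i\in A}\imath_i(X_i;Y_i')>\theta\Big)+2^{1+(\theta-\ell)/2}. \tag{1}
$$

*If these channels ignore their inputs, the left side is at most $\delta+2^{-\ell}$.*

*Proof.* Let $\kappa=2^{(\theta-\ell)/2}$ and $\mathcal G=\{P_{K|E}(K|E)\le2^{-\ell}/\kappa\}$. For each view, at most $\kappa2^\ell$ keys violate this inequality. Secrecy gives $\Pr(\mathcal G^c)\le\delta+\kappa$.

In a reference experiment, draw $Y'_A$ from its marginal law independently of everything else. The decoder output is then conditionally independent of $K$ given $E$. Hence success and $\mathcal G$ occur together with probability at most $2^{-\ell}/\kappa$.

The actual experiment has density $2^{\sum\imath_i}$ with respect to the reference experiment. Splitting according to whether this density exceeds $2^\theta$ proves (1). If the channels ignore their inputs, the attacker can run the decoder himself, which gives the last claim. ∎

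## 5 Helper Data for a Single Tile

In Sections 5 and 6, $\mathcal X$ is finite and $P_X$ has full support.

### 5.1 Digests

We first prevent the helper data from revealing where a hole would be cheap. Fix $0<\zeta<I$ and put $\kappa=(I-\zeta)/2$. For a block of $b^2$ cells, let

$$
t=\lceil b^2(H(X|Y)+\zeta)\rceil,\qquad \mathcal T=\{x\in\mathcal X^{b^2}:h(x)\ge b^2(H(X)-\kappa)\}.
$$

Given $\varphi:\mathcal T\to\{0,1\}^t$, the *digest* $T$ of a block value $x$ is $\varphi(x)$ if $x\in\mathcal T$, and a fresh uniform string otherwise.

**Lemma 3.** *For large $b$, a uniformly random $\varphi$ has the following properties with probability at least $1-2^{-b}$.*

1. *$\Pr(T=\tau)\ge2^{-t-1}$ for every $\tau$.*
2. *For every $\tau$ and every cell $i$, conditioning on $T=\tau$ changes the joint law of $X_i$ and the type of the block by at most $2^{-b}$ in variational distance.*

*Proof.* For $\mathcal E\subseteq\mathcal X^{b^2}$,

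$$
2^t\Pr(\mathcal E,T=\tau)=\sum_{x\in\mathcal E\cap\mathcal T}2^tP(x)\mathbf 1\{\varphi(x)=\tau\}+P(\mathcal E\setminus\mathcal T).
$$

The mean over $\varphi$ is $P(\mathcal E)$. The summands are independent, and both their size and their total variance are at most $2^{1-\kappa b^2}$. By Bernstein's inequality, a deviation above $2^{-2b}$ has probability at most $2\exp(-2^{\kappa b^2-4b}/6)$.

Take a union bound over all $\tau$ and the polynomially many sets $\mathcal E$ that prescribe the type and one coordinate. Summing over these sets and normalizing gives both properties. ∎

### 5.2 Choice of the Check Lengths

For integers $a\ge2$ and $L$, put

$$
b=a^{3L},\qquad b_j=a^jb\quad(0\le j\le L),\qquad B=b_L .
$$

A *tile* $\Gamma$ is a complete $B$-block. Its $b_j$-blocks are the level-$j$ nodes of a tree in which each inner node has $a^2$ children. The tree has $N=\sqrt B$ leaves and at most $2N$ nodes.

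A node $v$ of level $j$ will publish $\lceil r_v\rceil$ check bits, where $r_v=r_j\ge0$. Define recursively

$$
S_v=\begin{cases}h(X_v|Y_v)&\text{if }v\text{ is a leaf},\\ \sum_{w\text{ child of }v}Q_w&\text{otherwise},\end{cases}
\qquad Q_v=(S_v-r_v)^+,\qquad W_v=(r_v-S_v)^+ .
$$

Thus $S_v$ is the uncertainty arriving at $v$, $Q_v$ is the part passed upwards, and $W_v$ counts the unused check bits. Only unused bits will help the attacker. We write $S_j,Q_j,W_j$ for these variables at a node of level $j$.

The central idea is to give every level below the root *too few* checks, by $c$ standard deviations. Checks are then rarely unused. Moreover, each unit of expected waste reduces the standard deviation passed upwards by at least $c$ units.

**Lemma 4.** *For every $c\ge1$ there is an $a$ such that, for all large $L$, there are $r_0,\dots,r_L\in[0,B^2\log|\mathcal X|+B]$ with*

$$
\sum_{j=0}^L\frac{\mathbb EW_j}{b_j}\le\frac{\sqrt V+2}{c},\qquad \Pr(S_L>r_L-b)\le B^{-23}. \tag{2}
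$$

*Proof.* We always take $r_L=\mathbb ES_L+B/c$. If $V=0$, it suffices to take $r_j=0$ for $j<L$. Otherwise put

$$
\sigma_j=\frac{\sqrt{\operatorname{Var}S_j}}{b_j},\qquad r_j=\mathbb ES_j-c\,\sigma_jb_j\quad(j<L).
$$

*Approximate normality.* Let $\gamma=\Phi(-c-1)/2<0.012$. Write $S^\circ$ for the standardization of a variable $S$ with positive variance. Call $S$ *nearly normal* if $\mathbb Ee^{|S^\circ|}\le4$ and the distribution function of $S^\circ$ is uniformly within $\gamma$ of $\Phi$.

Choose $a$ so that the sum of $a^2$ independent copies of any standardized $\xi$ with $\mathbb Ee^{|\xi|/4}\le4e$ is nearly normal. This is possible by the Berry–Esseen theorem and the uniform expansion $\mathbb Ee^{\pm\xi/a}=1+1/(2a^2)+O(a^{-3})$, since $2\sqrt e<4$. The same reasoning shows that $S_0$ is nearly normal for large $b$.

Suppose that $S_j$ is nearly normal and $j<L$. Then $\Pr(S_j^\circ\le-c-1)\ge\gamma$. Since $S_j\ge0$, this implies $r_j>0$.

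The variable $Q_j$ is an increasing affine function of $\xi_j=\max(S_j^\circ,-c)$. Each of the events $\xi_j\le-1$ and $\xi_j\ge1$ has probability above $0.14$, so $\operatorname{Var}\xi_j\ge4(0.14)^2>1/16$. Also $|\xi_j|\le|S_j^\circ|$ and $|\mathbb E\xi_j|\le1$. Hence $|Q_j^\circ|\le4(|S_j^\circ|+1)$ and $\mathbb Ee^{|Q_j^\circ|/4}\le4e$. Thus $S_{j+1}$ is nearly normal, and by induction so are all the $S_j$.

The upper bound on $r_j$ follows from $\mathbb ES_j\le b_j^2H(X|Y)$.

*Telescoping.* For $j<L$ let $\omega_j=\mathbb E(-c-S_j^\circ)^+\ge\gamma$. Pointwise,

$$
(S_j^\circ)^2-\xi_j^2\ge2c\,(-c-S_j^\circ)^+ ,
$$

so $\operatorname{Var}\xi_j\le1-2c\omega_j$. Summing $a^2$ independent copies multiplies the standard deviation by $a$, which equals $b_{j+1}/b_j$. Consequently

$$
\sigma_{j+1}\le\sigma_j(1-c\omega_j),\qquad
\frac{\mathbb EW_j}{b_j}=\sigma_j\omega_j\le\frac{\sigma_j-\sigma_{j+1}}c .
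$$

The levels $j<L$ therefore contribute at most $\sigma_0/c=\sqrt V/c$ to (2), and $\sigma_L\le\sqrt V(1-\gamma)^L$.

For large $L$, the root satisfies $\mathbb EW_L\le B/c+\sigma_LB\le2B/c$ and

$$
\Pr(S_L>r_L-b)\le4\exp\big(-1/(2c\sigma_L)\big).
$$

This is doubly exponentially small in $L$, whereas $B=a^{4L}$. ∎

### 5.3 The Tile Code

A *tile code of size $B$* is a randomized map from the values $X_\Gamma$ of $B^2$ cells to finitely valued helper data $F_\Gamma$, such that $X_\Gamma$ can be decoded from $(Y_\Gamma,F_\Gamma)$ with error probability at most $B^{-22}$.

**Proposition 1.** *For every $\eta>0$ there are tile codes of arbitrarily large size $B=b_L$, and weights $w_j\ge0$ with $\sum_jw_j/b_j\le\eta$, such that*

$$
H(X_\Gamma\mid Y_{\Gamma\setminus A},F_\Gamma=f)\ge I|A|-\sum_{j=0}^Lw_j\,\nu_{b_j}(A) \tag{3}
$$

*for every nonempty $A\subseteq\Gamma$ and every $f$ of positive probability.*

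*Proof.* Apply Lemma 4 with $c\ge1$ such that $(\sqrt V+2)/c\le\eta/2$. Give each leaf a digest with $\zeta=I/2$, using independent random functions. Each node $v$ publishes $M_vT_v$, where $T_v$ lists the digests of its leaves and $M_v$ is an independent uniform binary matrix with $\lceil r_v\rceil$ rows. These products over $\mathbb F_2$ form $F_\Gamma$.

*Reliability.* The decoder minimizes $h(x'|Y_\Gamma)$ among the words $x'$ whose leaves lie in $\mathcal T$ and which reproduce $F_\Gamma$. By (2) and Chernoff's bound, the following hold outside an event of probability $B^{-23}+N2^{-\Omega(b^2)}$:

- every leaf satisfies $X_v\in\mathcal T$ and $S_v\le t-b$;
- the root satisfies $S_\Gamma\le r_L-b$.

For a set $J$ of leaves, let $S(J)=\sum_{v\in J}S_v$, and let $r(J)$ be the sum of $r_v$ over all nodes containing a leaf of $J$. Apply $Q_v\ge S_v-r_v$ at those nodes and $Q_v\ge0$ elsewhere. For nonempty $J$ this gives

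$$
S(J)\le S_\Gamma+r(J)-r_L\le r(J)-b .
$$

At most $2^{S(J)}$ words differ from $X_\Gamma$ exactly on the leaves $J$ and are at least as probable given $Y_\Gamma$. For such a candidate, the probability that its digests differ exactly on $J'\subseteq J$ and all checks agree is at most $2^{-t|J\setminus J'|-r(J')}$. Each pair $(J,J')$ with $J\ne\emptyset$ thus contributes at most $2^{-b}$ to the error probability.

There are at most $3^N$ pairs, with $N=B^{1/2}$ and $b=B^{3/4}$. The average error probability is therefore at most $2B^{-23}$ for large $L$. By Markov's inequality, we can fix functions and matrices that give error probability at most $B^{-22}$ and satisfy Lemma 3 at every leaf.

*A pointwise bound for the attacker.* Fix $A$ and $f$, condition on $F_\Gamma=f$, and put

$$
D=-\log P(X_\Gamma\mid Y_{\Gamma\setminus A},f).
$$

Let $U$ be a fixed union of leaves disjoint from $A$, and let $G=\Gamma\setminus U$. Let $\rho_U$ be the density of $Y_{G\setminus A}$ given $(f,X_U)$ with respect to $P_Y^{G\setminus A}$, evaluated at the actual values. Bayes' rule gives

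$$
2^{-D}\le P(X_G\mid Y_{\Gamma\setminus A},f,X_U)
=P(X_G)\,\frac{P(f|X_\Gamma)}{P(f|X_U)}\,\frac{2^{\imath(X_{G\setminus A};Y_{G\setminus A})}}{\rho_U}.
$$

Given the digests on $U$, the equation $F_\Gamma=f$ is a linear system for the digests on $G$. If it is solvable, its solutions form a fraction at least $2^{-\sum_{v\not\subseteq U}\lceil r_v\rceil}$ of all vectors. By Lemma 3(1), each vector has at least $2^{-N}$ times its uniform probability. Since $P(f|X_\Gamma)$ is at most the probability of solvability given $X_U$,

$$
\log\frac{P(f|X_\Gamma)}{P(f|X_U)}\le\sum_{v\not\subseteq U}r_v+3N .
$$

Almost surely, and simultaneously for all such $U$, we obtain

$$
D\ge\imath(X_A;Y_A)+h(X_G|Y_G)-\sum_{v\not\subseteq U}r_v-3N+\log\rho_U. \tag{4}
$$

Moreover, $\mathbb E[1/\rho_U\mid f]\le1$ and there are at most $2^N$ sets $U$. Jensen's inequality yields

$$
\mathbb E\big[\max_U\log(1/\rho_U)\,\big|\,f\big]\le N. \tag{5}
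$$

*Choice of $U$.* Call a node *cleared* if it is disjoint from $A$ and $Q_v=0$. We use (4) with $U$ equal to the union of all cleared nodes. An inner node whose children are all cleared is itself cleared. Hence every maximal node contained in $U$ has $Q_v=0$.

Sum the identity $Q_v=S_v-r_v+W_v$ over the nodes $v\not\subseteq U$. The intermediate terms cancel, leaving

$$
h(X_G|Y_G)-\sum_{v\not\subseteq U}r_v=Q_\Gamma-\sum_{v\not\subseteq U}W_v\ge-\sum_{v\cap A\ne\emptyset}W_v. \tag{6}
$$

The inequality holds because a node disjoint from $A$ with $W_v>0$ is cleared.

*Averaging.* The helper data is a function of the digests, and the leaves are independent given the digests. The expectation of $W_v$ given $X_\Gamma$ lies in $[0,r_v]$ and depends only on the types of the leaves. The expectation of $\imath(X_i;Y_i)$ given $X_\Gamma$ is a bounded function of $X_i$.

By Lemma 3(2), conditioning on $f$ changes the means of all these variables by a total of at most $B^{O(1)}2^{-b}\le1$. Now (4)–(6) give

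$$
\mathbb E[D\mid f]\ge I|A|-\sum_j\nu_{b_j}(A)\,\mathbb EW_j-5N .
$$

Take $w_j=\mathbb EW_j$ for $j<L$ and $w_L=\mathbb EW_L+5N$. Since $N/B\to0$, the bound on the weights follows from (2). ∎

## 6 From Tiles to the Foil

Two difficulties remain. On a large foil some tiles will fail to decode, and the additional checks that repair them may influence the choice of the hole. We handle both with a sparse outer hierarchy.

For a tile code and either attacker, define

$$
e(A)=\min_fH(X_\Gamma\mid Z_{\Gamma\setminus A},F_\Gamma=f),\qquad A\subseteq\Gamma .
$$

**Proposition 2.** *Let $\eta>0$, and take a tile code whose size $B$ is sufficiently large in terms of $\eta$ and $|\mathcal X|$. There is a constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$, $k\ge C\log(n/(\varepsilon\delta))$ and $\mathcal A\subseteq\mathcal C_k$. If*

$$
\sum_{\Gamma:\,\Gamma\cap A\ne\emptyset}e(A\cap\Gamma)\ge\lambda\quad\text{for all }A\in\mathcal A,
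$$

*then $\ell^*(\mathcal A,\varepsilon,\delta)\ge\lambda-4\eta k$ for the attacker in question.*

*Proof.* We may assume $\lambda>4\eta k$. Apply the tile code independently to all tiles, and call the result $F_{\rm in}$. The fewer than $B^2$ remaining cells are not used and are omitted from the notation.

Put $\beta=\lceil B^2\log|\mathcal X|\rceil$. The $2^iB^6$-blocks, for $i=0,1,\dots$ up to the first level with a single block, form an outer tree. It has at most $\log n$ levels and at most four children per node. Each node publishes an independent random hash of its enrollment values, of length $6\beta$. The root publishes $\beta\lceil\log(1/\varepsilon)\rceil$ further hash bits. Together with $F_{\rm in}$, these form $F$.

*Step 1: reliability.* Let $u_\Gamma=-\log P(X_\Gamma|Y_\Gamma,F_\Gamma)$, and let $p_e$ be the conditional error probability of the tile decoder given its input. Separating the decoder's estimate from the other words and using Hölder's inequality gives

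$$
\mathbb E\,2^{u_\Gamma/\beta}\le1+2\,\mathbb E\,p_e^{1-1/\beta}\le1+2B^{-11}.
$$

An outer leaf contains at most $B^{10}$ tiles, and $(1+2B^{-11})^{B^{10}}\le2$.

The outer decoder chooses the most probable word given $(Y_\Lambda,F_{\rm in})$ that has the correct hashes. Let $J$ be a nonempty set of outer leaves, let $q$ be the number of nodes on their paths to the root, and let $u(J)$ be the sum of $u_\Gamma$ over their tiles. An error caused by a word differing exactly on $J$ has probability at most

$$
\mathbb E\min\{1,\,2^{u(J)-6\beta q}\varepsilon^\beta\}\le\varepsilon\,2^{-6q}\,\mathbb E\,2^{u(J)/\beta}\le\varepsilon\,2^{-5q}.
$$

There are at most $16^q$ rooted subtrees with $q$ nodes, so the average error probability is at most $\varepsilon$. Fix hash functions that attain this bound.

*Step 2: uncertainty of the attacker.* We show that every attack satisfies

$$
\Pr\big(P(X_\Lambda|E)>2^{-\lambda+2\eta k}\big)\le\delta/4. \tag{7}
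$$

Let $R(A)$ be the union of the outer leaves that meet $A$. By Lemma 1, at most $80k/B^6+20\log n$ outer nodes meet $R(A)$. Consider all pairs $(R,o)$, where $R=R(A)$ for some $A\in\mathcal C_k$ and $o$ is a list of values for the hashes of the nodes meeting $R$. Again by Lemma 1, their number $\Pi$ satisfies

$$
\log\Pi\le500\beta k/B^6+O_B(\log(n/\varepsilon)). \tag{8}
$$

Fix a pair $(R,o)$. Overwrite the corresponding hashes in $F$ by $o$, and let $A'$ be the hole that the attack assigns to the resulting string. (Extend the attack arbitrarily to strings that cannot occur.) Then $A'$ is a function of $(F_{\rm in},X_{\Lambda\setminus R})$.

Condition on a value of $(F_{\rm in},X_{\Lambda\setminus R})$ for which $R(A')=R$. The hole $A'$ is now fixed. The tiles in $R$ are independent, each conditioned only on its own helper data. Hence

$$
D=-\log P(X_R\mid Z_{R\setminus A'},F_{\rm in})=\sum_{\Gamma\subseteq R}D_\Gamma
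$$

is a sum of independent nonnegative terms. At most $60k/B$ tiles meet $A'$, and the means of their terms sum to at least $\lambda$. Also $\Pr(D_\Gamma>\beta+x)\le2^{-x}$, so $\mathbb ED_\Gamma^2\le4\beta^2$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$
\Pr(D<\lambda-\eta k)\le\exp\Big(-\frac{\eta^2Bk}{480\beta^2}\Big). \tag{9}
$$

A second bad event is that the true hashes equal $o$, although this has conditional probability below $2^{-\eta k}$ given $(Z_{R\setminus A'},F_{\rm in},X_{\Lambda\setminus R})$. It has probability at most $2^{-\eta k}$.

The coefficient of $k$ is $O(B^{-4})$ in (8) and $\Omega(\eta^2B^{-3})$ in (9). Choose $B$ large and then $C$ large. The union of both bad events over all pairs then has probability at most $\delta/4$.

Outside this union, consider the pair consisting of $R=R(A(F))$ and its true hashes. For this pair $A'=A(F)$, and

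$$
P(X_\Lambda|E)\le P(X_R\mid E,X_{\Lambda\setminus R})\le2^{-D+\eta k}\le2^{-\lambda+2\eta k}.
$$

This proves (7).

*Step 3: one key for all holes.* Put $\ell=\lfloor\lambda-3\eta k\rfloor$ and $K=g(X_\Lambda)$, where $g$ is a uniformly random function into $\{0,1\}^\ell$. For a fixed hole and a value of its view, let $p$ be the posterior of $X_\Lambda$. Call $x$ *light* if $p(x)\le2^{-\lambda+2\eta k}$, and set

$$
\Delta=\max_{\mathcal K\subseteq\{0,1\}^\ell}\ \sum_{x\text{ light}}p(x)\big(\mathbf 1\{g(x)\in\mathcal K\}-|\mathcal K|2^{-\ell}\big).
$$

For large $C$, Hoeffding's inequality gives

$$
\Pr\nolimits_g(\Delta>\delta/4)\le2^{2^\ell}\exp(-\delta^22^{\ell+\eta k}/8)\le\exp(-2^{\eta k/2}).
$$

There are at most $n\,2^{50k+25}$ holes. For large $C$, we can therefore fix $g$ so that, with probability at least $1-\delta/4$, the views of all holes have $\Delta\le\delta/4$.

Since $F$ determines the chosen hole, the posterior under an attack coincides with the posterior for that fixed hole. The distance of the key from uniform is at most $\Delta$ plus the posterior mass of the words that are not light. By (7), its expectation is at most $3\delta/4$. ∎

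## 7 Secret Key Capacities for Connected Holes

### 7.1 Digital Attacker

**Theorem 1.** *For every source with $0<I<\infty$ and every $\eta>0$ there is a constant $C$ such that*

$$
\ell^*_{\rm dig}(\mathcal C_k,\varepsilon,\delta)\ge(I-\eta)k
$$

*for all $\varepsilon,\delta\in(0,1)$ and $C\log(n/(\varepsilon\delta))\le k\le n$.*

*If $\varepsilon,\delta>0$ are fixed with $\varepsilon+\delta<1$, and $k/\log n\to\infty$, then all nonempty families $\mathcal A\subseteq\mathcal C_k$ satisfy*

$$
\frac{\ell^*_{\rm dig}(\mathcal A,\varepsilon,\delta)}k\longrightarrow I .
$$

*Proof.* Finite quantizations of $X$ approximate $I$ arbitrarily well, so for achievability we may assume that $\mathcal X$ is finite. Take a sufficiently large tile code from Proposition 1. At most $B^2$ cells of a hole lie outside the tiles. For $A\in\mathcal C_k$ and $k\ge B$, inequality (3) and Lemma 1 give

$$
\sum_{\Gamma:\,\Gamma\cap A\ne\emptyset}e(A\cap\Gamma)\ge I(k-B^2)-\sum_jw_j\frac{60k}{b_j}\ge Ik-IB^2-60\eta k .
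$$

For large $C$, Proposition 2 yields a key of at least $(I-65\eta)k$ bits. Rescaling $\eta$ proves the first claim.

For the converse, apply Lemma 2 to any hole, with $Y'=Y$ and $\theta=(I+\eta)k$. The left side of (1) is at least $1-\varepsilon$, and the probability on the right tends to zero by the law of large numbers. Hence $\ell\le(I+\eta)k+O(1)$. ∎

**Remark.** The family of all connected holes has the same capacity as a single hole known to the designer. Asymptotically, the attacker gains nothing from choosing the shape or the position.

### 7.2 Analog Attacker

**Theorem 2.** *For every source with $0<I<\infty$ and every $\eta>0$ there is a constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $k\ge C\log(n/(\varepsilon\delta))$. If every hole of $\mathcal A\subseteq\mathcal C_k$ has $|\partial A|\le k/C$, then*

$$
\ell^*_{\rm ana}(\mathcal A,\varepsilon,\delta)\ge(I-\eta)k .
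$$

*Consequently $\ell^*_{\rm ana}/k\to I$ for fixed $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$, provided that $k/\log n\to\infty$ and $\max_{A\in\mathcal A}|\partial A|=o(k)$.*

*Proof.* We may again quantize $X$, because the attacker can simulate unquantized readings from quantized ones. Assume $\eta<I$. Use a single digest as the helper data of a tile, with $b=B$ and $\zeta=\eta$.

Averaged over $\varphi$, decoding to the most probable word of $\mathcal T$ with the given digest fails with probability at most

$$
\Pr(X_\Gamma\notin\mathcal T)+\Pr(h(X_\Gamma|Y_\Gamma)>t-B)+2^{-B}.
$$

For large $B$, some $\varphi$ therefore gives a tile code and satisfies Lemma 3. Property (1) gives $P(x|\tau)\le2^{t+1}P(x)$, and property (2) gives $\mathbb E[h(X_\Gamma)|\tau]\ge B^2H(X)-1$. Thus $e(\Gamma)\ge B^2(I-\eta)-3$.

Consider the rectangles with sides in $[B^2,2B^2]$ from the proof of Lemma 1. A rectangle that meets $A$ is either contained in $A$ or contains a cell of $\partial A$. In the first case, all but at most $2B^2$ of its cells lie in tiles contained in it. Hence at least

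$$
(1-2B^{-2})\,(k-4B^4|\partial A|)
$$

cells lie in tiles contained in $A$. Apply Proposition 2 with $B$ and then $C$ large, and rescale $\eta$.

The converse follows from Theorem 1, since the analog attacker can simulate the digital one. ∎

## 8 Converse Bounds

Call the source *noisy* if $\imath(X;Y)$ is not almost surely a function of $X$. This is the nondegeneracy condition mentioned in the introduction. It holds for Gaussian cells with additive Gaussian noise, and for every finite source with full support and $I>0$.

**Theorem 3.** *Let the source be noisy, fix $\varepsilon+\delta<1$, and let $m,k\to\infty$. Then $\limsup\ell^*/k<I$ in each of the following settings.*

- *(a) Digital attacker, holes $\mathcal C_k$, and $k=O(\log n)$.*
- *(b) Digital attacker, all sets of $k$ cells, and $k=O(\sqrt n)$.*
- *(c) Digital attacker, connected sets of $k\le m/3$ cells in the cube $\{1,\dots,m\}^3$.*
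- *(d) Analog attacker, holes $\mathcal C_k$, and $k\le m$.*

*Suppose in addition that the source is finite with full support, and put*

$$
\chi_0=\sum_{x,y}\frac{P_X(x)^2P_Y(y)^2}{P_{XY}(x,y)} .
$$

*Then every HDA satisfies $\varepsilon+\delta+2^{-\ell}\ge1-o(1)$ in (a) if $\chi_0^k\le\sqrt n$, in (b) if $k=o(\sqrt n)$, and in (c) if $\chi_0\le\chi_*$. Here $\chi_*>1$ is an absolute constant.*

*Proof.* We first construct a slightly noisier source. Put

$$
\psi=\arctan\imath-\mathbb E[\arctan\imath\mid X],\qquad dP_s=(1-s\psi)\,dP_{XY}\quad(|s|<1/\pi).
$$

The law $P_s$ has marginal $P_X$. Since the source is noisy,

$$
\mathbb E[\psi\imath]=\mathbb E\operatorname{Cov}(\arctan\imath,\imath\mid X)>0 .
$$

For all small $s>0$, the mutual information $I_s$ of $P_s$ therefore satisfies

$$
I_s\le D(P_s\|P_X\times P_Y)=I-s\,\mathbb E[\psi\imath]+O(s^2)<I .
$$

For (a)–(c), draw a hole $A$ independently of the cells. Replace the law of its cells by a law $P'$ with marginal $P_X$, and let $\chi=\mathbb E(dP'/dP_{XY})^2$. The resulting mixture has a density with second moment $\mathbb E\chi^{|A\cap A'|}$, where $A'$ is an independent copy of $A$. By the Cauchy–Schwarz inequality, its distance from the original law is at most

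$$
\tau=\tfrac12\sqrt{\mathbb E\chi^{|A\cap A'|}-1}.
$$

For some fixed hole, decoding therefore still succeeds with probability at least $1-\varepsilon-\tau$.

If $P'=P_s$, then $\chi=1+O(s^2)$. Lemma 2 gives $\limsup\ell^*/k\le I_s$ as soon as $\limsup\tau<1-\varepsilon-\delta$. If $P'=P_X\times P_Y$, then $\chi=\chi_0$, and Lemma 2 gives $1-\varepsilon-\tau\le\delta+2^{-\ell}$. It remains to bound $\tau$.

(a) Cut a path through all cells into $\lfloor n/k\rfloor$ disjoint holes and choose one uniformly. Then

$$
\mathbb E\chi^{|A\cap A'|}-1=\frac{\chi^k-1}{\lfloor n/k\rfloor}.
$$

This tends to zero if $\chi^k\le\sqrt n$, which holds for $P_s$ with small $s$.

(b) Choose a uniform $k$-subset. Comparison with sampling with replacement [Hoe63] gives

$$
\mathbb E\chi^{|A\cap A'|}\le\exp\big((\chi-1)k^2/n\big).
$$

This is arbitrarily close to one for small $s$. It tends to one for every fixed $\chi$ if $k=o(\sqrt n)$.

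(c) By [BPP98, Theorem 1.1(a)], there are a constant $C_0$ and an integer process $(\xi_i)$ with $\xi_0=0$ and steps $\pm1$ such that

$$
\Pr(\xi_{i+j}=x\mid\xi_0,\dots,\xi_i)\le C_0j^{-3/4}\quad\text{for all }i\ge0,\ j\ge1,\ x\in\mathbb Z .
$$

Take independent copies $\xi,\xi'$ and independent uniform integers $u,u'\in(m/3,2m/3]$. Let

$$
A=\{(i,\,u+\xi_i,\,u'+\xi'_i):1\le i\le k\}.
$$

Condition on $A'$. The two holes meet with probability $p_0=O(k/m^2)$. Choose $j_0$ with $C_0^2\sum_{j\ge j_0}j^{-3/2}\le1/2$. After any meeting, the conditional probability of another meeting at least $j_0$ steps later is at most $1/2$. Hence $\Pr(|A\cap A'|>rj_0)\le p_02^{-r}$, and

$$
\mathbb E\chi^{|A\cap A'|}-1\le O(k/m^2)\sum_{r\ge0}2^{-r}\chi^{(r+1)j_0}.
$$

This tends to zero for $\chi\le\chi_*=(3/2)^{1/j_0}$.

(d) Draw independent uniform signs $\xi_1,\dots,\xi_k$. Generate $Y'$ with the law $P_{s\xi_i}$ at cell $(1,i)$ for $i\le k$, and with $P_{XY}$ elsewhere. Averaged over the signs, this is exactly the original source, so decoding succeeds with probability at least $1-\varepsilon$.

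Let the hole contain $(1,i)$ if $\xi_i=1$ and $(2,i)$ otherwise. It is connected. For fixed signs, the analog attacker can generate $Y'$ outside the hole, so Lemma 2 applies. After averaging (1) over the signs, its sum consists of $k$ i.i.d. terms with mean $(I+I_s)/2$. Hence $\limsup\ell^*/k\le(I+I_s)/2<I$. ∎

**Corollary 1.** *Let the source be noisy, let $\varepsilon,\delta>0$ be fixed with $\varepsilon+\delta<1$, and let $k\to\infty$. Then $\ell^*_{\rm dig}(\mathcal C_k,\varepsilon,\delta)/k\to I$ if and only if $k/\log n\to\infty$.*

*Proof.* Sufficiency is Theorem 1. If $k/\log n$ does not tend to infinity, apply Theorem 3(a) along a subsequence. ∎

## 9 Applying the Results to the Foil PUF

The cells in [MH25] are Gaussian with $\sigma_P=2241$, and the additive Gaussian noise has $\sigma_N=129$. This gives

$$
I=\tfrac12\log(1+\sigma_P^2/\sigma_N^2)\approx4.12\text{ bits}.
$$

A drill destroys one electrode in each layer. On an $m\times m$ array, we model this as the loss of one row and one column, a connected hole of $2m-1$ cells.

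By Theorem 1, the optimal key length against the digital attacker is $(2m-1)(I+o(1))$. By Theorem 3(b), an HDA that protects against *all* sets of $2m-1$ cells loses a constant fraction of this length. Taking the layout into account is therefore necessary for optimality.

Finer electrodes make a drill destroy $w$ adjacent rows and $w$ adjacent columns. Such a hole has $|\partial A|/k\le4/w$. As $w\to\infty$, Theorem 2 gives the full rate $I$ against the analog attacker as well. In contrast, the analog lower bounds tabulated in [MH25] for independent erasures vanish for fine quantizers.

## 10 Summary and Outlook

On a planar foil of i.i.d. cells, every connected hole of superlogarithmic size is worth its full mutual information against the digital attacker. One HDA achieves this for all shapes and positions, even if the hole is chosen after reading the helper data. For noisy sources, the logarithmic scale is optimal and the statement fails in three dimensions.

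The constants in our proofs are large, and the codes are not explicit. The results therefore give no numerical guarantee for a foil of 128 cells. Efficient versions of the hierarchy, correlated cells, and attackers who read some cells before choosing the hole remain to be studied. For thin holes and the analog attacker, Theorem 3(d) proves a strict loss, but the exact capacity remains open.
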